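\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmin}{\lambda_{\min}}
\newcommand{\Lmax}{\lambda_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RK}{\textsc{RK}}
\newcommand{\AsyRK}{\textsc{AsyRK}}

\title{Random Scan Orders Make Asynchronous Kaczmarz\\ Robust to Every Bounded-Delay Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lock-free parallel randomized Kaczmarz method for a consistent system $Ax=b$ with $m$ unit rows. Liu, Wright, and Sridhar proved linear convergence when reads are consistent and delays are independent of the random choices. We show that both conditions can be dropped if each thread reads and writes the components of its row in random order. With high probability, $\widetilde O\big((m+\tau\Lmax)\Lmin^{-1}\log(1/\epsilon)\big)$ updates suffice simultaneously for \emph{all} interleavings of single-word reads and writes with delay at most $\tau$, including those chosen with advance knowledge of every random choice. Here $\Lmin$ and $\Lmax$ are the extreme nonzero eigenvalues of $A^TA$. Up to logarithms, this is the bound for synchronous batches of size $\tau$. With the usual increasing order, there are orthogonal matrices that admit no speedup against such schedules. For schedules fixed in advance, we prove a mean-square bound with no logarithmic loss.
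\end{abstract}

\section{Introduction}

Our subject is the parallel solution of a consistent linear system
\begin{equation}\label{eq:problem}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
whose rows $a_1^T,\dots,a_m^T$ have unit length and at most $\mu$ nonzeros each. The randomized Kaczmarz method (\RK) draws a row index $i(j)$ uniformly and sets
\[
x_{j+1}=x_j-\big(a_{i(j)}^Tx_j-b_{i(j)}\big)a_{i(j)}.
\]
Each step multiplies the expected squared distance to the solution set by at most $1-\Lmin/m$ \citep{SV09}.

\citet{LWS14} proposed an asynchronous version, \AsyRK, in which many threads apply such steps to one shared vector without locks. Let $\tau$ bound the delay of an update. Their main theorem gives the contraction factor
\begin{equation}\label{eq:lws}
1-\frac{\Lmin\gamma}{m}(2-\gamma\psi_0),\qquad \psi_0=\mu+\frac{2\Lmax\tau\rho^\tau}{m},
\end{equation}
where $\rho>1$ is a parameter and the steplength $\gamma$ obeys three upper bounds. They deduce the factor $1-\Lmin/(m(\mu+1))$ when $2e\Lmax(\tau+1)\le m$. Thus about $m/\Lmax$ processors can be used efficiently.

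That theorem has three restrictions. An update writes only one component, which costs the factor $\mu$ in the rate; the authors' experiments write the whole row. Reads are consistent, meaning that each thread sees a snapshot of the shared vector. Finally, the proof treats the delays as independent of the sampled indices. A lock-free program guarantees neither of the last two properties. Its reads and writes are interleaved one word at a time, and their timing depends on the rows being processed.

Without these properties the spectrum of $A^TA$ no longer controls the usual implementation. Suppose that threads scan their rows in increasing index order. A scheduler can sort the pending writes to each component by sign, and then show each reader whichever extreme value harms it most. For a normalized Hadamard matrix this rules out any speedup (Section~\ref{sec:examples}), although $\Lmax=\Lmin=1$.

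We show that a small change removes this obstacle: each thread visits the nonzeros of its row in a \emph{random order}, once to read and once to write. The change needs no extra shared memory and no coordination. Our main result, Theorem~\ref{thm:main}, recovers the range $\tau\le m/\Lmax$ and the serial rate of \RK, up to logarithmic factors, with none of the three restrictions. The random orders need not be secret, since with high probability one draw works against all schedules at once. A second result, Theorem~\ref{thm:fixed}, treats schedules fixed in advance. It has no logarithmic loss, and in the model of \citet{LWS14} it improves on every factor of the form \eqref{eq:lws}.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:alg} specifies the algorithm and the schedules. The convergence results appear in Section~\ref{sec:main} and are compared with known bounds in Section~\ref{sec:cmp}. Section~\ref{sec:examples} gives two examples of divergence, Section~\ref{sec:incon} treats inconsistent systems, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

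\subsection*{Notation and Assumption}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
\item $\theta_i$ is the number of nonzeros of $a_i$, and $\mu:=\max_i\theta_i$.
\item $\Lmax$ and $\Lmin$ are the largest and the smallest nonzero eigenvalues of $A^TA$.
\item $x_j^*$ is the solution of \eqref{eq:problem} nearest to $x_j$.
\item $\widetilde O$ hides powers of the logarithm $L$ defined in \eqref{eq:L}.
\end{itemize}

\begin{assumption}\label{ass}
The system \eqref{eq:problem} has a solution, and $\|a_i\|=1$ for every $i$.
\end{assumption}

No assumption is made on the rank, the sparsity pattern, or the angles between rows.

\section{Related Work}\label{sec:related}

Synchronous parallel variants of \RK{} average a batch of projections. With batches of size $\tau$ and a suitable steplength they need $O((m+\tau\Lmax)\Lmin^{-1}\log(1/\epsilon))$ row operations; see \citet{Necoara19} and \citet{MTMN21}. This is the benchmark for an asynchronous method without momentum.

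Asynchronous linear iterations go back to \citet{CM69}. Their condition for convergence under all bounded delays involves the entrywise absolute value of the iteration matrix, so cancellation between entries is of no help. Randomized methods avoid this loss when delays are independent of the samples. Results of this type include those of \citet{ADG15} for Gauss--Seidel, \citet{LW15} for coordinate descent, and \citet{LWS14} for Kaczmarz, which follow the lock-free design of \citet{NRRW11}. \citet{SMJ21} obtain bounds for stochastic gradient methods in which noise and delay enter additively. \citet{CarsonMa26} sharpen the Gauss--Seidel analysis and extend it to distributed memory, again for a communication schedule independent of the samples. \citet{SDTR20} treat consistent systems in a master--worker model, and \citet{Coleman26} studies asynchronous Kaczmarz with adaptive row selection experimentally. The accelerated methods of \citet{HFY19} and \citet{CT18} improve the dependence on the condition number, over a range of delays that shrinks as that number grows.

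The independence assumption was examined by \citet{Mania17} and \citet{LPL18}. It can be enforced by reading the entire vector before sampling, which forfeits sparsity. \citet{ZSC21} point out that the resulting gap between analysis and implementation remained open in that line of work.

Several analyses allow dependent delays. \citet{ADK18} treat an adaptive scheduler for stochastic gradient descent with bounded second moments, and obtain sublinear rates. \citet{SHY17} prove linear rates for coordinate descent, but with no parallel speedup. The closest result is due to \citet{CCT21}, who prove linear speedup for coordinate descent assuming only bounded overlap. Their range is at most the square root of the number of coordinates, and each of their updates writes a single word. We know of no earlier result that reaches the spectral range $m/\Lmax$ under adversarial interleaving of the individual reads and writes.

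Our proofs use several known ideas. The dyadic decomposition of a triangular matrix is the Rademacher--Menshov argument; see \citet{KP70}, and \citet{Oswald94} for its use with relaxation methods. We also use the first-moment bound for increasing subsequences \citep{Hammersley72}, Maurey's empirical method \citep{Pisier81}, and Schatten norms of random products, in the spirit of \citet{HNTW22}. \citet{AW97} used random permutations to limit the power of a scheduler in the Write-All problem. The proof of Theorem~\ref{thm:fixed} uses the perturbed iterates of \citet{Mania17} and separates the mean of the pending updates from their noise, as do \citet{SMJ21} and \citet{CarsonMa26}. The new ingredient is the uniform bound on interleaved random scans in Lemmas~\ref{lem:align} and~\ref{lem:variation}.

\section{Algorithm}\label{sec:alg}

Each thread repeatedly executes Algorithm~\ref{alg}. A run consists of $K$ updates in total, numbered $0,\dots,K-1$. The shared vector starts at $x_0$, and $x_K$ denotes its value when all updates have finished. An update costs $O(\mu)$ operations, including the two shuffles.

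\begin{algorithm}[ht]
\caption{Update $j$ of shuffled \AsyRK, with steplength $\gamma$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $i=i(j)$ uniformly from $\{1,\dots,m\}$;
\STATE List the support of $a_i$, append $\mu-\theta_i$ void items, and draw two independent uniformly random orderings $\sigma_j,\pi_j$ of the list;
\STATE $\hat r_j\leftarrow -b_i$;
\STATE For $k=1,\dots,\mu$: read shared component $t=\sigma_j(k)$, and add $(a_i)_t$ times its value to $\hat r_j$;
\STATE For $k=1,\dots,\mu$: atomically add $-\gamma\hat r_j(a_i)_t$ to shared component $t=\pi_j(k)$. \label{line:write}
\end{algorithmic}
\end{algorithm}

An access to a void item is an idle step. Void items make all updates equally long, which matters only for Theorem~\ref{thm:fixed}. We call the sequence of independent triples $(i(j),\sigma_j,\pi_j)$ the \emph{tape}.

A \emph{schedule} is a total order on all reads and writes of the run that respects the order of the accesses within each update. It has \emph{delay at most $\tau$}, for an integer $\tau\ge1$, if
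\begin{equation}\label{eq:delay}
\text{every access of update $d$ precedes every access of update $j$ whenever } j>d+\tau.
\end{equation}
For example, number the updates in the order in which they make their draws. Then \eqref{eq:delay} holds if at most $\tau$ further draws occur before any given update finishes. As usual, we regard $\tau$ as comparable to the number of processors. Nothing else is required of a schedule. A thread may see part of another thread's update, and it may see updates with larger numbers than its own.

For the second theorem we need three more terms. A schedule is \emph{causal} if no write of an update $d$ precedes a read of an update $j<d$. Any schedule fixed in advance is causal once its updates are numbered in the order in which they finish reading. A schedule has \emph{consistent reads} if no write falls between two reads of the same update. The \emph{single-entry rule} replaces line~\ref{line:write} by one write, which adds $-\gamma\theta_i\hat r_j(a_i)_t$ to a uniformly random component $t$ in the support of $a_i$. The setting of \citet{LWS14} is the single-entry rule under a fixed causal schedule with consistent reads.

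\section{Main Results}\label{sec:main}

The main theorem makes no assumption on the schedule beyond \eqref{eq:delay}.

\begin{theorem}\label{thm:main}
Let $A$ have unit rows, let $K\ge1$ and $\eta\in(0,1)$, and define
\begin{equation}\label{eq:L}
L:=\Big\lceil 2\log_2\frac{4nK}{\eta}\Big\rceil,\qquad
\psi:=CL^6\Big(L+\frac{\tau\Lmax}{m}\Big),\qquad C:=10^5 .
\end{equation}
Fix $0<\gamma\le1/\psi$. With probability at least $1-\eta$, the tape has the following property. For every schedule with delay at most $\tau$, every $b$ in the range of $A$, and every $x_0$, Algorithm~\ref{alg} yields
\begin{equation}\label{eq:main}
\|x_K-x_0^*\|^2\le 2\exp\Big(-\frac{\gamma\Lmin K}{20\,m}\Big)\|x_0-x_0^*\|^2 .
\end{equation}
\end{theorem}

The schedule is chosen after the tape. It may therefore depend on the values in memory and on all past and future rows and scan orders.

The reason for the result is that a scheduler controls only the speed of each scan. At any moment, the part of a row that has been written is a prefix of a random ordering. To do harm, the scheduler must make many threads act coherently at many different moments. Such a pattern can be approximately described by a small sample of its pieces. There are few short descriptions, and a random ordering is unlikely to follow any one of them for long.

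The next corollary converts \eqref{eq:main} into a count of updates.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds. Let $\epsilon\in(0,1)$ and $\gamma=1/\psi$, and suppose that $K\ge 20\,m\psi\Lmin^{-1}\ln(2/\epsilon)$. Then, with probability at least $1-\eta$, every schedule with delay at most $\tau$ gives $\|x_K-x_0^*\|^2\le\epsilon\|x_0-x_0^*\|^2$. The condition on $K$ can be met with
\[
K=\widetilde O\Big(\frac{m+\tau\Lmax}{\Lmin}\log\frac1\epsilon\Big).
\]
\end{corollary}

For $\tau\le m/\Lmax$ this is within a factor $O(L^7)$ of the bound for serial \RK. A good tape for $\epsilon=1/2$ works from every starting point, so it can be stored and reused in successive runs. The resulting method is deterministic and halves the squared error in each run.

We have not optimized the constant or the powers of $L$. One logarithm is unavoidable in a statement that is uniform in $x_0$. If $A=I$ and $K=\lfloor\frac12m\ln m\rfloor$, then with probability tending to one some row is never drawn, and \eqref{eq:main} forces $\gamma=O(1/\log m)$.

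When the schedule is fixed in advance, the logarithms disappear and the bound holds in mean square. The addresses accessed, and hence the values read, still depend on the sampled rows.

\begin{theorem}\label{thm:fixed}
Suppose that Assumption~\ref{ass} holds, and fix a causal schedule with delay at most $\tau$. Let $\omega=1$ for Algorithm~\ref{alg} and $\omega=\mu$ for the single-entry rule. If
\begin{equation}\label{eq:psi1}
0<\gamma\le\frac1{\psi_1},\qquad \psi_1:=\omega+\frac{3\tau\Lmax}{m},
\end{equation}
then
\begin{equation}\label{eq:fixed}
\E\|x_K-x_K^*\|^2\le\Big(1-\frac{\gamma\Lmin}{m}\Big)^K\|x_0-x_0^*\|^2 .
\end{equation}
If the schedule has consistent reads, the constant $3$ in \eqref{eq:psi1} may be replaced by $2$.
\end{theorem}

Since $\gamma(2-\gamma\psi_0)\le1/\psi_0$, the factor \eqref{eq:lws} is never below $1-\Lmin/(m\psi_0)$. In the same setting, Theorem~\ref{thm:fixed} attains this expression with $\rho=1$ and without the two additional bounds on $\gamma$.

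\section{Comparison}\label{sec:cmp}

Table~\ref{tab} compares the guarantees. Every update costs $O(\mu)$ operations. As in \citet{LWS14}, the running time is estimated by dividing the total work by the number of processors, which is identified with $\tau$.

\begin{table}[ht]
\centering\small
\caption{Guarantees for a constant-factor reduction of the error, with constants omitted. The second column is the corollary of \citet{LWS14}. The last two columns refer to Algorithm~\ref{alg}.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|cccc|}
\hline
 & \RK & \AsyRK & Theorem~\ref{thm:fixed} & Theorem~\ref{thm:main}\\
\hline
schedule & serial & fixed in advance & fixed in advance & chosen after the tape\\
reads & exact & consistent & inconsistent & inconsistent\\
updates & $m/\Lmin$ & $\mu m/\Lmin$ & $m/\Lmin$ & $\widetilde O(m/\Lmin)$\\
processors & $1$ & $m/\Lmax$ & $m/\Lmax$ & $m/\Lmax$\\
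running time & $\mu m/\Lmin$ & $\mu^2\Lmax/\Lmin$ & $\mu\Lmax/\Lmin$ & $\widetilde O(\mu\Lmax/\Lmin)$\\
\hline
\end{tabular}
\end{table}

For fixed schedules, the running time improves on that of \AsyRK{} by a factor of order $\mu$. Theorem~\ref{thm:main} shows that giving the scheduler complete knowledge and word-level control costs only a polylogarithmic factor more. When $\Lmax=O(1)$, it permits a number of processors proportional to $m$. By comparison, the theorem of \citet{CCT21}, applied to coordinate descent on $AA^T$, permits at most $O(\sqrt m)$, although with no logarithmic loss.

\section{Examples}\label{sec:examples}

We give two analytic examples. The first is the familiar instability of large batches, and shows that the term $\tau\Lmax$ is needed for every matrix. The second shows that the scan order matters.

\begin{proposition}\label{prop:lower}
Suppose that Assumption~\ref{ass} holds.
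\begin{enumerate}
\item[(a)] Suppose that $\gamma(\tau+1)\Lmax>2m$. For either write rule and any scan orders, there are a starting point and a fixed causal schedule, with consistent reads and delay at most $\tau$, for which $\E\|x_K-x_K^*\|^2$ grows geometrically as $K$ runs through the multiples of $\tau+1$.
\item[(b)] Suppose that all entries of $A$ are $\pm n^{-1/2}$, and that Algorithm~\ref{alg} is run with both scans in increasing index order. Let $R_k$ be the sum of $|\hat r_j|$ over the $k$th group of $\lceil\tau/2\rceil$ consecutive updates. For every row sequence and every $x_0$, there is a schedule with delay at most $\tau$ such that $R_k\ge(\gamma\tau/8)^{k-1}R_1$ for all complete groups.
\end{enumerate}
\end{proposition}

Under the serial schedule, the mean error along an eigenvector for $\Lmin$ is multiplied by exactly $1-\gamma\Lmin/m$ in each update. By (a), a constant steplength that is stable for all fixed schedules therefore needs $\Omega(\tau\Lmax/\Lmin)$ updates to halve the mean-square error in the worst case.

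Now let $A$ be a normalized Hadamard matrix, so that $m=n$ and $\Lmin=\Lmax=1$. With increasing scans, (b) shows that the values in memory can blow up unless $\gamma\le8/\tau$. Such a steplength needs $\Omega(n\tau)$ updates, so $\tau$ processors are no faster than one, up to a constant. With random scans, Corollary~\ref{cor} needs only $\widetilde O(n+\tau)$ updates against the same class of schedules.

\section{Extension to Inconsistent Systems}\label{sec:incon}

For an inconsistent system, serial \RK{} converges to a neighborhood whose size is governed by the largest residual \citep{Needell10}. The same holds, up to a constant, under every schedule.

\begin{proposition}\label{prop:noise}
With probability at least $1-\eta$, the tape in Theorem~\ref{thm:main} has the following stronger property. Let $b\in\R^m$ and $x_0$ be arbitrary, and let $x^\circ$ be any vector such that $x^\circ-x_0$ lies in the row space of $A$. Then every schedule with delay at most $\tau$ gives
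\[
\|x_K-x^\circ\|^2\le2\exp\Big(-\frac{\gamma\Lmin K}{20\,m}\Big)\|x_0-x^\circ\|^2+\frac{120\,m}{\Lmin}\|b-Ax^\circ\|_\infty^2 .
\]
\end{proposition}

In particular, $x^\circ$ may be the least-squares solution nearest to $x_0$. The second term does not depend on $\tau$.

\section{Conclusion}\label{sec:conclusion}

Shuffling the order of reads and writes gives lock-free Kaczmarz the complexity of its synchronous counterpart, up to logarithmic factors, under every schedule with bounded delay. For schedules fixed in advance the loss is only a constant.

Theorem~\ref{thm:main} is an asymptotic result. Its constant and logarithmic factors are too large to guide the choice of steplength, and we have not measured the effect of shuffling on cache performance. It is also a high-probability statement. We do not know whether a constant steplength gives mean-square convergence against an adaptive scheduler when $\tau$ is within a polylogarithmic factor of $m/\Lmax$.

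\appendix
\section{Proofs}\label{sec:proofs}

Write $\ell:=\Lmax/m$ and $\alpha_j:=a_{i(j)}$. Then $\E\alpha_j\alpha_j^T=A^TA/m\preceq\ell I$, and each diagonal entry of this matrix is at most $\ell$. We quote three results.

\begin{itemize}
\item \emph{Matrix Chernoff bound} \citep{Tropp12}. Let $Z_d$ be independent $n\times n$ symmetric random matrices with $0\preceq Z_d\preceq I$ and $\|\sum_d\E Z_d\|\le\nu$. If $B\ge2e\nu$, then $\Prob(\|\sum_dZ_d\|\ge B)\le n2^{-B}$.
\item \emph{Lieb--Thirring inequality} \citep{LT76}. If $Q,Y\succeq0$ and $p\ge1$ is an integer, then $\tr(QYQ)^p\le\tr(Q^{2p}Y^p)$.
\item \emph{Permutation variance bound}, a consequence of the variance formula in \citet{Hoeffding51}. If $(y_{kt})$ is a fixed $\mu\times\mu$ array, $\mu\ge2$, and $\sigma$ is a uniformly random permutation, then $\operatorname{Var}\big(\sum_ky_{k,\sigma(k)}\big)\le(\mu-1)^{-1}\sum_{k,t}y_{kt}^2$.
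\end{itemize}

\subsection*{Lemmas for Theorem~\ref{thm:main}}

Set $B:=2L+11\tau\ell$. In the lemmas, $N$ and $q$ are positive integers with $N\le\min\{2\tau,K\}$ and $q\le2n$. Since $2^{L/2}\ge4nK/\eta$, we have $L\ge4$ and
\begin{equation}\label{eq:numbers}
\begin{gathered}
\log_2(4nK)\le L/2,\qquad 1+\ln q\le L,\qquad 6N^2q\le e^L,\\
(1+2e^{-L})^N\le2,\qquad n2^{-B}\le e^{-L}.
\end{gathered}
\end{equation}

Consider an array whose rows are in a fixed order and whose columns are given some order. A \emph{chain} is a set of cells that can be listed so that both the rows and the columns strictly increase.

\begin{lemma}\label{lem:chain}
Let $Y$ be a fixed nonnegative array with finitely many rows and $q$ columns, and order its columns uniformly at random. There is an integer $D\ge0$, depending on the order, with $\E e^D\le1+2e^{-L}$ and the following property. From every chain one can delete at most $D$ cells so that the remaining entries sum to at most $9\sqrt L\,\|Y\|_F$.
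\end{lemma}

\begin{proof}
Rank the cells by value, breaking ties in a fixed way. Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the values, extended by zeros. Put $s_k:=\lfloor k^2/e^4\rfloor$, and let $\mathcal B_k$ be the event that some chain contains $k$ of the $s_k$ highest-ranked cells. A given set of $k$ cells is a chain with probability at most $1/k!$. Hence
\[
\Prob(\mathcal B_k)\le\binom{s_k}{k}\frac1{k!}\le\Big(\frac{e^2s_k}{k^2}\Big)^k\le e^{-2k}.
\]
Let $D$ be the largest $k\ge L$ for which $\mathcal B_k$ occurs, or $0$ if there is none. Then $\E e^D\le1+\sum_{k\ge L}e^{-k}\le1+2e^{-L}$.

Take a chain with values $y_1\ge y_2\ge\cdots$. It has at most $q$ cells. Delete the first $D$ of them, or all if there are fewer. The remaining values with $k<L$ sum to at most $\sqrt L\|Y\|_F$, by Cauchy--Schwarz. For every other remaining index $k$, the event $\mathcal B_k$ fails, so $y_k\le Y_{(s_k+1)}$. Put $\delta_s:=Y_{(s)}^2-Y_{(s+1)}^2\ge0$. Since $s_k+1\le s$ implies $k<e^2\sqrt s$,
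\[
\sum_{k\ge1}k\,Y_{(s_k+1)}^2=\sum_s\delta_s\sum_{k:\,s_k+1\le s}k\le e^4\sum_ss\,\delta_s=e^4\|Y\|_F^2 .
\]
Cauchy--Schwarz now gives $\sum_{k\le q}Y_{(s_k+1)}\le e^2\sqrt{1+\ln q}\,\|Y\|_F\le e^2\sqrt L\|Y\|_F$. Finally, $1+e^2<9$.
\end{proof}

Next suppose that each $d\in\{1,\dots,N\}$ has $q$ vectors $h_{d,1},\dots,h_{d,q}\in\R^n$, together with an order on the indices $c\in\{1,\dots,q\}$. An \emph{alignment} is a finite sequence $F_1,F_2,\dots$ of disjoint sets of pairs $(d,c)$ with two properties. Each $F_I$ contains at most one pair for each $d$, and for each $d$ the indices $c$ occur along the sequence in the given order. Some pairs may be unused. For sequences of vectors we write $\langle u,v\rangle=\sum_Iu_I^Tv_I$ and $\|u\|^2=\langle u,u\rangle$.

\begin{lemma}\label{lem:align}
Let the vectors $h_{d,c}$ be fixed, with
\[
\sum_c\|h_{d,c}\|^2\le1\quad\text{for each }d,\qquad \sum_{d,c}h_{d,c}h_{d,c}^T\preceq BI .
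\]
Let the $N$ orders be independent and uniformly random. With probability at least $1-e^{-L}$, for every alignment and every $z\in\R^N$, the sequence $X_I:=\sum_{(d,c)\in F_I}z_dh_{d,c}$ satisfies
\[
\|X\|\le18L^{3/2}\sqrt B\,\|z\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a union bound over short descriptions.}
Put $p:=1/(12L)$. A \emph{term} is a vector $(k/(Np))\,h_{d,c}$, where $k$ is an integer with $|k|\le N$. A \emph{test sequence of size $s\ge1$} is obtained by listing $s$ terms, cutting the list into consecutive nonempty groups, and letting $u_I$ be the sum of group $I$. The collection of test sequences does not depend on the random orders. By \eqref{eq:numbers}, the number of size $s$ is at most $(2Nq(2N+1))^s\le e^{Ls}$.

For a test sequence $u$ and an index $d$, define the array $Y^d_{I,c}:=|h_{d,c}^Tu_I|$. Then
\begin{equation}\label{eq:frob}
\sum_d\|Y^d\|_F^2\le B\|u\|^2 .
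\end{equation}
Let $D_d(u)$ be the integer that Lemma~\ref{lem:chain} assigns to $Y^d$ and the order of $d$. These integers are independent over $d$, so $\E\exp(\sum_dD_d(u))\le2$ by \eqref{eq:numbers}. By Markov's inequality and a union bound, with probability at least $1-\sum_{s\ge1}2e^{-2Ls}\ge1-e^{-L}$,
\begin{equation}\label{eq:good}
\sum_dD_d(u)<3Ls\quad\text{for every $s\ge1$ and every test sequence $u$ of size $s$.}
\end{equation}
Fix orders for which \eqref{eq:good} holds. Let $\Phi(R)$ be the maximum of $\|X\|$ over $\|z\|\le1$ and over alignments with at most $R$ pairs. Thus $\Phi(0)=0$.

\emph{Step 2: compressing an alignment.}
Take $\|z\|\le1$ and an alignment with at most $R$ pairs, where $R\ge1$. Independently for each of its pairs $(d,c)$, keep the pair with probability $p$, and round $z_d$ without bias to an adjacent multiple $\tilde z$ of $1/N$. Let $u_I$ be the sum of $(\tilde z/p)h_{d,c}$ over the kept pairs in $F_I$. Then $\E u=X$, and
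\[
\E\|u-X\|^2\le\frac1p\sum_d(z_d^2+N^{-2})\sum_c\|h_{d,c}\|^2\le\frac2p .
\]
The number $s$ of kept pairs has mean at most $pR$. By Markov's inequality, $s>2pR$ has probability at most $1/2$, and $\|u-X\|^2>6/p$ has probability at most $1/3$. So there is an outcome with
\begin{equation}\label{eq:compress}
s\le\frac{R}{6L},\qquad \|u-X\|\le9\sqrt L .
\end{equation}
If $u=0$, then $\|X\|\le9\sqrt L$. Otherwise $u$ is a test sequence of size $s$, once we omit the indices $I$ at which no pair was kept. Those indices contribute nothing to $\langle X,u\rangle$.

\emph{Step 3: halving the number of pairs.}
Suppose that $u\ne0$. For each $d$, the cells $(I,c)$ with $(d,c)\in F_I$ and $I$ not omitted form a chain in $Y^d$. Delete cells from these chains as in Lemma~\ref{lem:chain}. By \eqref{eq:good} and \eqref{eq:compress}, fewer than $R/2$ pairs are deleted. Left in their sets $F_I$, the deleted pairs form an alignment. They therefore contribute at most $\Phi(\lfloor R/2\rfloor)\|u\|$ to $\langle X,u\rangle$. By \eqref{eq:frob}, the other pairs contribute at most
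\[
9\sqrt L\sum_d|z_d|\,\|Y^d\|_F\le9\sqrt{LB}\,\|u\| .
\]
Since $\|u\|^2=\langle X,u\rangle+\langle u-X,u\rangle$, we obtain $\|u\|\le\Phi(\lfloor R/2\rfloor)+9\sqrt{LB}+9\sqrt L$. Also $\|X\|\le\|u\|+9\sqrt L$ and $B\ge4$. Whether or not $u=0$, it follows that
\[
\Phi(R)\le\Phi(\lfloor R/2\rfloor)+18\sqrt{LB}.
\]
An alignment has at most $Nq$ pairs, and $1+\log_2(Nq)\le L$. Iterating the last inequality proves the lemma.
\end{proof}

A \emph{scan} is a row together with an ordering of its list of items. A \emph{splitting} of a family of scans cuts each ordering into consecutive, possibly empty, pieces numbered $I=1,2,\dots$. The cuts may differ from one scan to another. Write $\alpha_d^I$ for the restriction of $\alpha_d$ to its piece number $I$. The \emph{variation} of the family is the least $V\ge0$ such that
\[
\sum_I\Big\|\sum_dz_d\alpha_d^I\Big\|^2\le V^2\|z\|^2\qquad\text{for all splittings and all }z .
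\]

\begin{lemma}\label{lem:variation}
Take $N$ independent scans, each consisting of a uniformly random row and a uniformly random ordering. With probability at least $1-Le^{-L}$, their variation is at most $18L^{5/2}\sqrt B$.
\end{lemma}

\begin{proof}
Choose $G$ with $\mu\le2^G<2\mu$, and note that $G+1\le L/2$. Insert further void items at random, so that each ordering is a uniformly random ordering of $2^G$ distinguishable items. This does not change the variation.

Fix a level $g\in\{0,\dots,G\}$, and cut each ordering into $q=2^g$ consecutive blocks of equal length. Index the blocks of scan $d$ by $c=1,\dots,q$ according to their contents, without regard to their positions. Let $h_{d,c}$ be the restriction of $\alpha_d$ to block $c$. Given the rows and the contents of the blocks, the orders of the blocks are independent and uniformly random.

The blocks of one scan have disjoint supports. Hence $\sum_c\|h_{d,c}\|^2=1$ and $Z_d:=\sum_ch_{d,c}h_{d,c}^T\preceq I$. If $\varphi$ is the probability that two given items fall in the same block, then
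\[
\E Z_d=\frac1m\big(\varphi A^TA+(1-\varphi)\operatorname{diag}(A^TA)\big)\preceq\ell I .
\]
(When $G=0$ the matrix $A^TA$ is diagonal, and we may take $\varphi=1$.) The $Z_d$ are independent, and $B\ge2eN\ell$. By the matrix Chernoff bound and \eqref{eq:numbers}, $\sum_dZ_d\preceq BI$ except with probability $e^{-L}$. This event depends only on the rows and the contents of the blocks, so we may condition on these and apply Lemma~\ref{lem:align}. Its conclusion then holds at all levels, except with probability $2(G+1)e^{-L}\le Le^{-L}$.

Now take any splitting. Each piece is the disjoint union of the maximal dyadic blocks that it contains, and there are at most two of these at each level. For a fixed level, let $F_I$ consist of the first such block, if any, of piece $I$ of each scan. This is an alignment, and the second blocks give another. Thus the sequence $(\sum_dz_d\alpha_d^I)_I$ is the sum of $2(G+1)\le L$ sequences covered by Lemma~\ref{lem:align}. The triangle inequality completes the proof.
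\end{proof}

Given a tape and a schedule, define the $K\times K$ matrix
\begin{equation}\label{eq:S}
S_{jd}:=\sum_t(\alpha_j)_t(\alpha_d)_t\,\mathbf 1\{\text{update $d$ writes component $t$ before update $j$ reads it}\},
\end{equation}
where $t$ ranges over the common support of $\alpha_j$ and $\alpha_d$. For a set $W$ of updates, let $S_W$ be the corresponding principal submatrix.

\begin{lemma}\label{lem:interference}
Suppose that the read scans of the updates in $W$ have variation at most $V$, and that so do their write scans. Then $\|S_W\|\le LV^2$ for every schedule.
\end{lemma}

\begin{proof}
Number the $2\mu|W|$ accesses of these updates in schedule order, using an initial segment of $\{0,\dots,2^H-1\}$. By \eqref{eq:numbers} we may take $H\le L$. If a write precedes a read, there is exactly one dyadic interval $J$ whose left half contains the write and whose right half contains the read. Let $\alpha_d^{J-}$ be the part of $\alpha_d$ written during the left half of $J$. Let $\alpha_j^{J+}$ be the part of $\alpha_j$ read during the right half. Then
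\[
y^TS_Wz=\sum_{h=1}^H\ \sum_{J:\,|J|=2^h}\Big(\sum_{j\in W}y_j\alpha_j^{J+}\Big)^T\Big(\sum_{d\in W}z_d\alpha_d^{J-}\Big).
\]
For fixed $h$, the dyadic intervals of length $2^{h-1}$ induce a splitting of the read scans and a splitting of the write scans. By Cauchy--Schwarz, the sum over $J$ is at most $V^2\|y\|\|z\|$.
\end{proof}

The last lemma concerns the serial iteration.

\begin{lemma}\label{lem:serial}
Let $0<\gamma\le1/(2L)$ and $T:=\lce8m/(\gamma\Lmin)\rceil$. Let $\Pi$ be the ordered product of the matrices $I-\gamma\alpha_j\alpha_j^T$ over $T$ consecutive updates, restricted to the row space of $A$. Then $\Prob(\|\Pi\|^2>1/8)\le e^{-L}$.
\end{lemma}

\begin{proof}
Number these updates $0,\dots,T-1$. Let $Y_0$ be the projector onto the row space, and put $Y_{j+1}:=Q_jY_jQ_j$ with $Q_j:=I-\gamma\alpha_j\alpha_j^T$. The range of $Y_j$ lies in the row space, and $\|Y_T\|=\|\Pi\|^2$. Take $p:=\lceil1/(2\gamma)\rceil\le1/\gamma$. Since $(1-\gamma)^{2p}\le1/2$, we have $Q_j^{2p}\preceq I-\frac12\alpha_j\alpha_j^T$. The Lieb--Thirring inequality gives
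\[
\E\big[\tr Y_{j+1}^p\mid Y_j\big]\le\tr Y_j^p-\frac1{2m}\tr(A^TAY_j^p)\le\Big(1-\frac{\Lmin}{2m}\Big)\tr Y_j^p .
\]
Hence $\E\tr Y_T^p\le ne^{-4/\gamma}$. By Markov's inequality, the probability in question is at most $8^pne^{-4/\gamma}\le ne^{-1/\gamma}\le e^{-L}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:noise}}

\begin{proof}
The theorem is the case $x^\circ=x_0^*$ of the proposition, so we prove the latter.

\emph{The good event.}
Divide the updates into consecutive groups of $\tau$, the last possibly shorter. A \emph{window} is a group together with the next one, if there is one. Let $T$ be as in Lemma~\ref{lem:serial}. Since $\gamma\le1/\psi$ and $\Lmin\le\Lmax\le m$,
\[
2\tau\le T\le\frac{9m}{\gamma\Lmin}.
\]
A \emph{stretch} is a set $\{kT,\dots,(k+1)T-1\}$ contained in $\{0,\dots,K-1\}$. There are at most $K$ windows and at most $K$ stretches. Apply Lemma~\ref{lem:variation} to the read scans and to the write scans of each window, and apply Lemma~\ref{lem:serial} to each stretch. The total failure probability is at most
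\[
K(2L+1)e^{-L}\le6K2^{-L}\le\eta .
\]
Fix a tape for which all these conclusions hold. The rest of the proof is deterministic and applies to any schedule satisfying \eqref{eq:delay}.

\emph{The effect of the schedule.}
Define $x_j:=x_0-\gamma\sum_{d<j}\hat r_d\alpha_d$. For $j=K$ this is the final content of memory. Put $\xi:=b-Ax^\circ$, $e_j:=x_j-x^\circ$ and $E_j:=\|e_j\|^2$. Each $e_j$ lies in the row space of $A$.

By \eqref{eq:S}, the residuals computed by the threads satisfy
\[
\hat r_j=\alpha_j^Tx_0-b_{i(j)}-\gamma(S\hat r)_j .
\]
Let $S^0$ be the matrix \eqref{eq:S} of the serial schedule, so that $S^0_{jd}=\alpha_j^T\alpha_d\mathbf 1\{d<j\}$. With $M:=S-S^0$, $w:=\gamma M\hat r$ and $f_j:=w_j+\xi_{i(j)}$, we obtain
\begin{equation}\label{eq:recursion}
\hat r_j=\alpha_j^Te_j-f_j,\qquad e_{j+1}=(I-\gamma\alpha_j\alpha_j^T)e_j+\gamma f_j\alpha_j .
\end{equation}

By \eqref{eq:delay}, $M_{jd}=0$ when $|j-d|>\tau$. So $M$ is block tridiagonal with respect to the groups. Each nonzero block is a submatrix of $S_W-S_W^0$ for some window $W$. Applying Lemma~\ref{lem:interference} to both schedules bounds its norm by $2L\cdot18^2L^5B=648L^6B$.

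Define $\Theta_j:=(8/5)^{\lfloor j/T\rfloor}$ and $\Theta:=\operatorname{diag}(\Theta_j)$. Within a window these weights differ by a factor of at most $8/5$, because $T\ge2\tau$. Moreover $\gamma L^6B\le11/C$. Summing over the three block diagonals gives
\[
\gamma\|\Theta^{1/2}M\Theta^{-1/2}\|\le3\sqrt{8/5}\cdot648\cdot\frac{11}{10^5}<\frac1{\sqrt{12}} .
\]
Therefore
\begin{equation}\label{eq:gain}
\sum_{j<K}\Theta_jw_j^2\le\frac1{12}\sum_{j<K}\Theta_j\hat r_j^2 .
\end{equation}

\emph{Contraction.}
By \eqref{eq:recursion}, $2(\alpha_j^Te_j)\hat r_j=(\alpha_j^Te_j)^2+\hat r_j^2-f_j^2$. Since $\|\alpha_j\|=1$ and $\gamma\le1/2$,
\begin{equation}\label{eq:energy}
E_{j+1}=E_j-2\gamma(\alpha_j^Te_j)\hat r_j+\gamma^2\hat r_j^2\le E_j-\frac\gamma2\hat r_j^2+\gamma f_j^2 .
\end{equation}
Consider the stretch $J$ that begins at $kT$. By linearity, $e_{(k+1)T}=\Pi e_{kT}+\delta$, where $\delta$ results from the recursion for $e_j$ in \eqref{eq:recursion}, started at zero and driven by the same numbers $f_j$. The calculation in \eqref{eq:energy} applies to that recursion as well, and gives $\|\delta\|^2\le\gamma\sum_{j\in J}f_j^2$. Since $\|\Pi\|^2\le1/8$,
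\[
E_{(k+1)T}\le\frac14E_{kT}+2\gamma\sum_{j\in J}f_j^2 .
\]
Average this with the sum of \eqref{eq:energy} over $J$, and multiply by $8/5$:
\[
\frac85E_{(k+1)T}\le E_{kT}+\gamma\sum_{j\in J}\Big(\frac{12}5f_j^2-\frac25\hat r_j^2\Big).
\]
Let $\kappa:=\lfloor K/T\rfloor$. Multiply the last inequality by $(8/5)^k$ and sum over $k<\kappa$. For $\kappa T\le j<K$ use \eqref{eq:energy}, multiplied by $(8/5)^\kappa$. This yields
\[
(8/5)^\kappa E_K\le E_0+\gamma\sum_{j<K}\Theta_j\Big(\frac{12}5f_j^2-\frac25\hat r_j^2\Big)
\le E_0+\frac{24}5\gamma\|\xi\|_\infty^2\sum_{j<K}\Theta_j ,
\]
where the second inequality uses $f_j^2\le2w_j^2+2\|\xi\|_\infty^2$ and \eqref{eq:gain}. Finally,
\[
\sum_{j<K}\Theta_j\le\frac83\,T\,(8/5)^\kappa,\qquad
\frac{24}{5}\cdot\frac83\,\gamma T\le\frac{120\,m}{\Lmin},\qquad
(5/8)^\kappa\le\frac85\exp\Big(-\frac{\ln(8/5)}{9}\cdot\frac{\gamma\Lmin K}{m}\Big).
\]
Since $\ln(8/5)/9>1/20$, the proposition follows.
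\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}

\begin{proof}
The error bound is immediate from \eqref{eq:main}. Since $m\psi\le CL^7(m+\tau\Lmax)$ and $L$ grows only logarithmically with $K$, the condition on $K$ has a solution of the stated size.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Write the total increment of update $j$ as $-\gamma\hat r_jv_j$, and put $x_{j+1}:=x_j-\gamma\hat r_jv_j$. Let $\mathcal F_j$ be generated by the draws of updates $0,\dots,j-1$. By causality and induction, $x_j$ and the contents of memory at each read of update $j$ are $\mathcal F_j$-measurable. Thus $\hat r_j$ is determined by $(\mathcal F_j,i(j),\sigma_j)$. Conditionally on these, $v_j$ has mean $\alpha_j$, and $\|v_j\|^2$ has mean at most $\omega$. Define
\[
r_j:=\alpha_j^Tx_j-b_{i(j)},\qquad w_j:=r_j-\hat r_j,\qquad E_j:=\E\|x_j-x_j^*\|^2,\qquad \phi_j:=\E\hat r_j^2,
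\]
with $\phi_j:=0$ for $j<0$. We have $\|x_{j+1}-x_{j+1}^*\|\le\|x_{j+1}-x_j^*\|$ and $\E r_j^2\ge\Lmin E_j/m$. Using $2r_j\hat r_j=r_j^2+\hat r_j^2-w_j^2$, we get
\begin{equation}\label{eq:onestep}
E_{j+1}\le E_j-2\gamma\E r_j\hat r_j+\gamma^2\omega\phi_j
\le\Big(1-\frac{\gamma\Lmin}m\Big)E_j-\gamma(1-\gamma\omega)\phi_j+\gamma\E w_j^2 .
\end{equation}

Fix $j$. Let $\delta_k$ be $x_j$ minus the content of memory at the $k$th read of update $j$. By \eqref{eq:delay} and causality,
\[
\delta_k=-\gamma\sum_{d=\max\{0,j-\tau\}}^{j-1}\hat r_dv_d',
\]
where $v_d'$ is the part of $v_d$ not yet written at that moment. The number of writes that remain is fixed by the schedule. So, given $(\mathcal F_d,i(d),\sigma_d)$, the vector $v_d'$ has mean $s_d\alpha_d$ for a deterministic $s_d\in[0,1]$, and $\|v_d'\|^2$ has mean at most $\omega$. Let $g_d:=\E[\hat r_dv_d'\mid\mathcal F_d]$. For a unit vector $u$, Cauchy--Schwarz gives $(u^Tg_d)^2\le\ell\,\E[\hat r_d^2\mid\mathcal F_d]$. Hence $\E\|g_d\|^2\le\ell\phi_d$. The martingale differences $\hat r_dv_d'-g_d$ are orthogonal, with second moments at most $\omega\phi_d$. The triangle inequality in $L^2$ gives
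\begin{equation}\label{eq:pending}
\E\|\delta_k\|^2\le\gamma^2\big(\sqrt\omega+\sqrt{\tau\ell}\big)^2\sum_{d=j-\tau}^{j-1}\phi_d .
\end{equation}

Let $\bar\delta:=\mu^{-1}\sum_k\delta_k$. With void items contributing zero,
\[
w_j=\alpha_j^T\bar\delta+\sum_{k=1}^\mu(\alpha_j)_{\sigma_j(k)}(\delta_k-\bar\delta)_{\sigma_j(k)} .
\]
Given $(\mathcal F_j,i(j))$, the last sum has mean zero. It vanishes if $\mu=1$ or if reads are consistent. Apply the permutation variance bound and then average over $i(j)$:
\begin{equation}\label{eq:read}
\E[w_j^2\mid\mathcal F_j]\le\ell\|\bar\delta\|^2+\frac{2\ell}\mu\sum_k\|\delta_k-\bar\delta\|^2\le\frac{\chi\ell}\mu\sum_k\|\delta_k\|^2,
\end{equation}
where $\chi=2$ in general and $\chi=1$ for consistent reads.

Put $g:=\gamma\omega$ and $\beta:=\gamma\tau\ell$. The steplength condition says that $g+(\chi+1)\beta\le1$. Let $\vartheta:=(1-\gamma\Lmin/m)^{-1}$, so that $\vartheta^\tau\le1/(1-\beta)$ by Bernoulli's inequality. Multiply \eqref{eq:onestep} by $\vartheta^{j+1}$, sum over $j$, and use \eqref{eq:pending} and \eqref{eq:read}:
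\[
\vartheta^KE_K\le E_0-\gamma\Big[1-g-\frac{\chi\beta(\sqrt g+\sqrt\beta)^2}{1-\beta}\Big]\sum_{j<K}\vartheta^{j+1}\phi_j .
\]
By Cauchy--Schwarz, $(\sqrt g+\sqrt\beta)^2\le(1+1/\chi)(g+\chi\beta)\le(1+1/\chi)(1-\beta)$. The bracket is therefore at least $1-g-(\chi+1)\beta\ge0$, which proves \eqref{eq:fixed}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
(a) Run batches of $\tau+1$ updates one after another, with all reads of a batch preceding all of its writes. Let $x_0-x_0^*$ be an eigenvector of $A^TA$ for $\Lmax$. Each batch multiplies the mean error by $1-\gamma(\tau+1)\ell<-1$. The squared distance to the solution set is convex, so Jensen's inequality gives the claim.

(b) Let $N=\lceil\tau/2\rceil$. Stage $k$ of the schedule consists of the reads of group $k$ and the writes of group $k-1$. Only updates in equal or adjacent groups overlap, so the delay is at most $2N-1\le\tau$. Within a stage, perform all accesses to component $1$, then all accesses to component $2$, and so on. This respects the increasing scans.

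The increments applied to component $t$ in stage $k\ge2$ have total absolute value $\gamma n^{-1/2}R_{k-1}$. Apply the positive ones first. The largest and smallest values taken by that component during the stage then differ by at least $\frac12\gamma n^{-1/2}R_{k-1}$. Each reader can be placed at either extreme, separately for each $t$ and independently of the other readers. So each update in group $k$ has two attainable residuals that differ by at least
\[
n\cdot n^{-1/2}\cdot\tfrac12\gamma n^{-1/2}R_{k-1}=\tfrac12\gamma R_{k-1}.
\]
Choose the one of larger absolute value. Then $R_k\ge N\gamma R_{k-1}/4\ge(\gamma\tau/8)R_{k-1}$.
\end{proof}

\end{document}
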